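\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\QA}{\mathrm{QA}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\val}{\mathit{val}}
\newcommand{\site}{\mathit{site}}
\newcommand{\key}{\mathit{key}}
\newcommand{\round}{\mathit{round}}
\newcommand{\db}{\mathit{db}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rel}[1]{\mathsf{#1}}

\title{A Parallel Complexity Dichotomy for Querying Incomplete Data\\
over Many-to-One Extended ER Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an extended Entity-Relationship (EER) schema, keys interact with is-a relations, and computing certain answers over incomplete data may require recursion. We ask when it can still be done in polylogarithmic parallel time. We consider \emph{many-to-one} schemata, in which no relationship has keys, declared or inherited, on two different components. Names are unique, models may be infinite, and every predicate may occur in the data. For every fixed schema of this kind and every fixed conjunctive query, we prove that query answering is in $\AC^2$ or is hard for the comparator circuit class $\CC$, which is conjectured not to be contained in $\NC$. The hardness threshold is attained: a schema with four entities and six binary relationships has a $\CC$-complete atomic query. Hence, unless $\CC$ equals $\NL$ or $\PT$, the $\AC^0/\NL/\PT$ trichotomy known for the description logic $\mathcal{EL}$ fails for EER schemata.
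\end{abstract}

\noindent\textbf{Keywords:} Extended ER model, Incomplete Data, Data Complexity, Comparator Circuits

\section{Introduction}

An Entity-Relationship (ER) schema~\cite{Chen} usually says more about a domain than the available data do. When the data are incomplete, one therefore asks for the \emph{certain answers} to a query, which hold in every completion that the schema permits. Cal\`\i{} and Martinenghi~\cite{CM} studied this problem for extended ER (EER) schemata, which have mandatory and functional participation and is-a among both entities and relationships. The difficulty is that keys and inclusion dependencies interact. A value invented to satisfy a participation constraint may be forced to equal a data value, and the consequences travel through the data. They answered queries with recursive Datalog, and left a detailed complexity analysis, with lower bounds, for future work.

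The two extremes are understood. If the keys can be separated from the other constraints, recursion is unnecessary~\cite{CGP}. In general, the data complexity is $\PT$-hard already for binary relationships~\cite{ACKZ}. Neither fact tells us what can happen for a particular schema and query. For the description logic $\mathcal{EL}$, which has no keys, Lutz and Sabellek~\cite{LS} answered this finer question: every query is in $\AC^0$, $\NL$-complete, or $\PT$-complete. Keys raise a new issue. The constraint that lets a value pass information to a neighbor also bounds the number of such neighbors. Reasoning thus amounts to evaluating a circuit whose signals cannot be freely copied.

Our setting is the following.
\begin{itemize}
\item An EER schema and a conjunctive query are fixed. The input is a database over the schema and a candidate answer.
\item The semantics is that of~\cite{CM}: different constants denote different objects, and models may be infinite.
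\item The schema is \emph{many-to-one}: no relationship is functional on two different components. This excludes one-to-one relationships. Arities, permutations in is-a, attributes and cycles are unrestricted.
\end{itemize}

In this setting we prove three results.
\begin{enumerate}
\item[(a)] For every schema and query, query answering is in $\AC^2$ or is $\CC$-hard (Theorem~\ref{thm:dichotomy}). The complete problems of $\CC$ include stable marriage and are believed to have no fast parallel algorithm~\cite{MS,CFL}.
\item[(b)] One algorithm covers the first case. Every connected query that is not $\CC$-hard is answered by $O(\log n)$ successive reachability computations (Theorem~\ref{thm:rounds}).
\item[(c)] There is a schema with a $\CC$-complete atomic query (Theorem~\ref{thm:cc}). So $\CC$-hardness in (a) cannot be strengthened to $\PT$-hardness unless $\CC=\PT$ or $\CC\subseteq\AC^2$.
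\end{enumerate}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines the schemata. Section~\ref{sec:prop} reduces query answering to propagating entities through the data. Section~\ref{sec:par} proves the three theorems, and Section~\ref{sec:disc} discusses related work.

\section{Preliminaries and notation}\label{sec:prelim}

\paragraph{Certain answers.}
Let $\Sigma$ be a set of inclusion dependencies (IDs) and key dependencies (KDs). A \emph{database} $D$ is a finite set of facts. A \emph{model} of $D$ is a possibly infinite superset of $D$ that satisfies $\Sigma$, and $D$ is \emph{consistent} if it has one. For a Boolean conjunctive query (CQ) $q$, possibly with constants, $D$ \emph{entails} $q$, written $D\models q$, if $q$ holds in all models of $D$. An inconsistent database entails every query. For a CQ $q$, the problem $\QA(\Sigma,q)$ asks, given $D$ and a tuple $\bar a$, whether $D\models q(\bar a)$. A set of atoms is \emph{connected} if any two of them are linked by a sequence of atoms in which neighbors share a variable or a constant.

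\paragraph{Homomorphisms and the chase.}
A \emph{homomorphism} is a map on values that sends facts to facts. It need not fix constants unless we say so. A \emph{chase step} repairs a violated ID by adding a fact with fresh values, or a violated KD by merging values. It fails if it must merge two constants. A homomorphism that fixes constants and whose target satisfies $\Sigma$ carries over to the result of any chase step, and that step does not fail. We also use the following fact.

\begin{lemma}\label{lem:hom}
Let $K$ be consistent and $K\models q$. Then every constant of $q$ occurs in $K$. If a homomorphism $\mu:K\to K'$ fixes these constants, then $K'\models q$.
\end{lemma}
\begin{proof}
A constant outside $K$ can be renamed away in a model $M$ of $K$, which gives the first claim. Let $M'$ be a model of $K'$. The product $M\times M'$ satisfies $\Sigma$, and it is a model of $K$ once each constant $c$ of $K$ is identified with $(c,\mu(c))$. So it satisfies $q$, and so does its projection $M'$.
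\end{proof}

\paragraph{Complexity classes.}
Reductions are logspace many-one. $\AC^i$ is the class of problems with logspace-uniform circuits of polynomial size, depth $O(\log^i n)$ and unbounded fan-in. We have $\NL\subseteq\AC^1\subseteq\AC^2\subseteq\NC$. A \emph{comparator} is the gate $(x,y)\mapsto(x\vee y,x\wedge y)$. A comparator circuit is an acyclic circuit of such gates, with constant inputs, in which every wire enters at most one gate. $\CC$ consists of the problems that reduce to evaluating a designated output of a comparator circuit. It satisfies $\NL\subseteq\CC\subseteq\PT$ and is conjectured to be incomparable with $\NC$~\cite{MS,CFL}.

\section{The Conceptual Model}\label{sec:model}

We identify an EER schema with its relational translation~\cite{CM}. Entities $e,e'$ are unary predicates, and relationships $r,s$ have arity at least two. The dependencies have these forms:
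\begin{enumerate}
\item[(1)] $e[1]\subseteq e'[1]$ (is-a among entities);
\item[(2)] $r[i]\subseteq e[1]$ (typing of a component);
\item[(3)] $e[1]\subseteq r[i]$ (mandatory participation);
\item[(4)] $r[1,\dots,m]\subseteq s[j_1,\dots,j_m]$, where $r$ and $s$ have arity $m$ and $j_1,\dots,j_m$ is a permutation (is-a among relationships);
\item[(5)] $\key(r)=\{i\}$ (functional participation).
\end{enumerate}
An attribute of an entity behaves like a binary relationship with no dependency on its second component, and we count it among the relationships. An attribute $a$ of an $m$-ary relationship $r$ has arity $m+1$. It comes with the ID $a[1,\dots,m]\subseteq r[1,\dots,m]$, and optionally with the converse ID and with $\key(a)=\{1,\dots,m\}$. From now on, ``attribute'' means an attribute of a relationship.

\begin{definition}[Many-to-one schema]
Component $i$ is a \emph{key component} of $r$ if $\key(r)=\{i\}$ is in $\Sigma$ or, recursively, if an ID of form (4) sends it to a key component of some $s$. The schema is \emph{many-to-one} if every relationship has at most one key component. A relationship that has one is \emph{keyed}, and the value in that component is the \emph{owner} of a fact.
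\end{definition}

In a model, a value owns at most one fact of each keyed relationship. In a many-to-one schema, an ID of form (4) produces a keyed fact only from a keyed fact with the same owner. The running example of~\cite{CM}, with employees, managers and departments, is many-to-one. So is the following schema.

\begin{example}\label{ex:cc}
The schema $\Sigma_c$ has entities $\rel X,\rel Y,\rel Z,\rel N$. Both $\rel X$ and $\rel Y$ are subentities of $\rel Z$, which is a subentity of $\rel N$. Its relationships are as follows.
\[
\begin{array}{llll}
\text{name}&\text{among}&\text{is-a}&\text{participation in component 1}\\\hline
\rel{or}&\rel N,\rel N&&\text{functional}\\
\rel{mid}&\rel Z,\rel N&&\text{functional}\\
\rel{and}&\rel N,\rel N&&\text{functional}\\
\rel{r_Z}&\rel Z,\rel X&\rel{or}&\text{mandatory}\\
\rel{r_X}&\rel X,\rel Y&\rel{mid}&\text{mandatory}\\
\rel{r_Y}&\rel Y,\rel N&\rel{mid},\ \rel{and}&\text{mandatory}
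\end{array}
\]
All permutations are the identity. If $\rel Z(v)$ holds, then $v$ has an $\rel{r_Z}$-successor, which is its only $\rel{or}$-successor and belongs to $\rel X$. If $\rel Y(v)$ holds, then the $\rel{mid}$- and $\rel{and}$-successors of $v$ coincide. In this way the schema implies the rules
\[
\begin{array}{ll}
(\rho_1)&\rel X(u)\leftarrow\rel Z(v),\ \rel{or}(v,u)\\
(\rho_2)&\rel Y(u)\leftarrow\rel X(v),\ \rel{mid}(v,u)\\
(\rho_3)&\rel Y(u)\leftarrow\rel X(v),\ \rel Y(v),\ \rel{and}(v,u).
\end{array}
\]
A constant $v$ with an $\rel{or}$-successor and an $\rel{and}$-successor acts as a comparator on $\rel X(v)$ and $\rel Y(v)$. One might try to copy the signal $\rel X(v)$ by using both $\rho_1$ and $\rho_2$. This fails, because a $\rel{mid}$-fact already implies $\rel Z(v)$.
\end{example}

Henceforth $\Sigma$ is a fixed many-to-one schema with $h\geq1$ entities.

\section{Query Answering by Propagation}\label{sec:prop}

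In this section we show that information moves in one direction only, from the owner of a fact to its other values.

\subsection{Construction of the labeling}

A database is \emph{prepared} if it meets three conditions.
\begin{enumerate}
\item[(i)] It contains the relationship fact underlying each of its attribute facts.
\item[(ii)] It contains everything that follows from its unkeyed relationship facts by (2) and (4).
\item[(iii)] The keys of attributes hold, and no constant owns two facts of the same relationship.
\end{enumerate}
Conditions (i) and (ii) can be enforced by a first-order query without changing the models. If (iii) then fails, the database is inconsistent. So it suffices to treat prepared databases.

The \emph{star} $S_v$ of a constant $v$ is the set of keyed facts of $D$ owned by $v$. Its size is bounded in terms of $\Sigma$. The constants of $S_v$ other than $v$ are the \emph{ports} of $v$. For a set $E$ of entities and a port $u$ of $v$, let
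\[
S_v[E]=S_v\cup\{e(v):e\in E\},\qquad f_{v,u}(E)=\{e: S_v[E]\models e(u)\}.
\]
The function $f_{v,u}$ is monotone and depends only on the isomorphism type of $(S_v,v,u)$.

A \emph{labeling} $y$ assigns a set of entities to each constant. We identify it with the corresponding set of facts. Let $y^0$ consist of the entity facts of $D$, and define
\[
\Phi(y)(u)=y^0(u)\cup\bigcup_{v:\ u\text{ is a port of }v}f_{v,u}(y(v)),\qquad y^{i+1}=\Phi(y^i).
\]
This sequence increases and reaches a limit $y^\infty$ after $O(|D|)$ iterations.

\subsection{Query answering and the labeling}

Let $q$ be a connected Boolean CQ with at most $k$ atoms, where $k\ge1$.

\begin{definition}[Block, patch, acceptance]
The \emph{blocks} of $(D,y)$ are the nonempty sets $S_v[y(v)]$, and the singletons of the unkeyed relationship facts and attribute facts of $D$. A \emph{patch} is a connected union of at most $k$ blocks. The labeling $y$ \emph{accepts} $q$ if some patch entails $q$.
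\end{definition}

Patches have bounded size, so acceptance can be tested in $\AC^0$ using a fixed finite table.

\begin{lemma}\label{lem:local}
A prepared database $D$ is consistent iff all blocks of $(D,y^\infty)$ are consistent. Moreover, $D\models q$ iff $y^\infty$ accepts $q$.
\end{lemma}
\begin{proof}
By induction, every model of $D$ contains every $y^i$, and hence every block. This gives one direction of each claim, and settles both claims if some block is inconsistent. Suppose now that all blocks are consistent. We build a model $U$ of $D$.

To \emph{close} a value $v$, start from some entity facts on $v$ and some keyed facts owned by $v$, and apply the following operations to this set as long as possible:
\begin{itemize}
\item add $e'(v)$ if $e(v)$ is present and $\Sigma$ implies $e[1]\subseteq e'[1]$;
\item apply a chase step of form (3) to $v$, provided the target is a key component;
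\item apply a chase step of form (2), (4) or (5), keeping the older value in a merge.
\end{itemize}
The second operation is used at most once per relationship, so the process terminates. All keyed facts that it produces are owned by $v$.

First close each constant $v$, starting from $S_v[y^\infty(v)]$, and call the result $C_v$. It maps into every model of that block by a homomorphism that fixes constants. So no step fails, and every entity that $C_v$ assigns to a port $u$ is already in $y^\infty(u)$.

Next process every value $v$, including those created along the way. If $v$ is not yet closed, then it owns no fact, and we close it starting from its entity facts. Then consider each ID $e[1]\subseteq r[i]$ such that $e(v)$ holds and $i$ is not a key component of $r$. Create an $r$-fact with $v$ in component $i$ and distinct fresh values elsewhere. If $r$ is unkeyed, apply (2) and (4) exhaustively to this fact. If $r$ is keyed, close the fresh owner starting from this fact.

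Each of these constructions involves only one old value, $v$, so it cannot fail. The fresh owner is never merged with $v$: in keyed facts it occurs only in key components, and KDs merge only values in other components. Also, $v$ gains no entity after being closed. Indeed, the facts created for $e[1]\subseteq r[i]$ map into every model of $\{e(v)\}$, so any $e'(v)$ among them was added when $v$ was closed.

Let $U$ consist of $D$ and all the facts constructed, together with an attribute fact with a fresh last value wherever a mandatory attribute is missing. All IDs hold by construction. The KDs of form (5) hold because every keyed fact lies in the closure of its owner, and the keys of attributes hold by (iii). Thus $U$ is a model of $D$.

For a constant $v$, let $U_v$ consist of $C_v$ and the entity and relationship facts generated, recursively, from $v$ and from the fresh values of $C_v$. It maps into every model of $S_v[y^\infty(v)]$, fixing constants, and all its constants occur in that block. Different sets $U_v$ share only constants.

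If $D\models q$, then $q$ has a match in $U$. Each fact of the match lies in some $U_v$, or forms a singleton block, or is a new attribute fact over a fact of one of these two forms. Choose the corresponding block for each fact. The union of these at most $k$ blocks entails $q$, and it is connected because $q$ is.
\end{proof}

\section{Answering Queries in Parallel}\label{sec:par}

In this section we accelerate the iteration of $\Phi$. We then show that a single database on which the accelerated iteration is too slow contains all the parts needed for a $\CC$-hardness proof.

\subsection{Rounds}

\begin{definition}[Round]
A \emph{derivation of width $j$ over} a labeling $F$ is a finite sequence of labelings $\Gamma_0=\emptyset,\Gamma_1,\Gamma_2,\dots$, each nonempty on at most $j$ constants, such that $\Gamma_{i+1}\subseteq\Phi(F\cup\Gamma_i)$. The labeling $\round(F)$ is the union of $F$ and of all labelings in derivations of width $h$ over $F$. We put $F_0=y^0$ and $F_{t+1}=\round(F_t)$.
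\end{definition}

A round is a reachability computation in a graph of polynomial size, so it is in $\NL$. Clearly $\Phi(F)\subseteq\round(F)$ and $y^t\subseteq F_t\subseteq y^\infty$. Derivations of widths $j$ and $j'$ can be \emph{united} into one of width $j+j'$: pad the shorter one at the front with empty labelings and take unions termwise.

Until Theorem~\ref{thm:rounds}, fix a connected Boolean CQ $q$ with at most $k$ atoms and a prepared database $D$ with $n$ facts such that $D\models q$. ``Bounded'' and $O(\cdot)$ refer to bounds that depend only on $\Sigma$ and $k$. Let $T$ be least such that $y^T$ accepts $q$. If $T<k$, then $F_k$ accepts $q$. So assume $T\geq k$ and put
\[
T_0=T-k,\qquad\Delta=D\cup y^{T-1}.
\]
No patch of $(D,y^{T-1})$ entails $q$. In particular, all blocks of $(D,y^{T-1})$ are consistent.

\subsection{From databases to circuits and back}

We shall reassemble stars of $D$ into new databases. To avoid creating unintended matches of $q$, we glue only constants with similar surroundings. The \emph{type} $\tau(v)$ of a constant $v$ is the set of isomorphism types of pairs $(K,c)$ with the following property: $K$ has no more facts than a patch can have, and some homomorphism $K\to\Delta$ sends $c$ to $v$. A \emph{sort} is a pair $(d,\tau(v))$ with $d\subseteq y^{T-1}(v)$. Its \emph{elements} are the subsets of $d$. The type $\tau(v)$ determines $y^{T-1}(v)$, and the number of sorts is bounded.

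\paragraph{The circuit.}
Unroll the computation of $y^{T_0}$ into an acyclic circuit $\C$ whose wires carry sets of entities. For each constant $u$ and each $i\leq T_0$, a \emph{constant gate} emits $y^0(u)$. Binary \emph{union gates} then add, one at a time, the wires sent to $u$ from layer $i-1$. The resulting wire carries $y^i(u)$. If $i<T_0$, it enters a \emph{star gate}, which has one output for each port $u'$ of $u$. That output computes $f_{u,u'}$ and is sent to $u'$ in layer $i+1$.

The circuit has $O(n^2)$ gates, and every wire enters at most one gate. A wire $w$ contributes to one constant, $\site(w)$, and carries a set $\val(w)$. We give it the sort $(\val(w),\tau(\site(w)))$, so that $\val(w)$ is the largest element of its sort.

\paragraph{Networks.}
A \emph{network} is a finite acyclic circuit with sorted wires, each entering at most one gate. It may use
\begin{itemize}
\item copies of the star gates of $\C$, with their sorts;
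\item union gates from $(d_1,\tau)$ and $(d_2,\tau)$ to $(d_1\cup d_2,\tau)$;
\item constant gates emitting any element of any sort.
\end{itemize}
It may have input wires. Its \emph{outputs} are the wires that enter no gate. By a \emph{cycle} of a network we mean a cycle of its underlying undirected multigraph. A \emph{tree} is a connected network without cycles, possibly a single wire. A \emph{term} is a tree with one distinguished output. It is unary or binary according to its number of inputs.

\paragraph{The observer.}
We turn the last $k$ iterations into a database $O$. It has a copy $(u,i)$ of each constant $u$ for $T_0\le i\le T$, where $(u,T)$ is $u$ itself and the other copies are new constants. Each copy has the entities $y^0(u)$. For $i<T$, the constant $(u,i)$ owns a copy of $S_u$ whose ports are taken in layer $i+1$. Finally, fix a patch $K_0$ of $(D,y^T)$ that entails $q$, and add all facts of $D$ whose constants all occur in $K_0$. These facts lie in layer $T$.

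For $z\subseteq y^{T_0}$, let $O(z)$ be $O$ with the entities $z(u)$ added to each $(u,T_0)$. This database is prepared. For a constant $o$ of $D$ and $x\subseteq y^{T_0}(o)$, let $O(z,o,x)$ be $O(z)$ with $x$ also added to $(o,T_0)$. Every model of $O(y^{T_0})$ contains $K_0$, so $O(y^{T_0})\models q$.

\begin{lemma}\label{lem:observer}
If $z\subseteq y^{T_0}\cap F_t$ and $O(z)\models q$, then $F_{t+O(1)}$ accepts $q$.
\end{lemma}
\begin{proof}
On $O(z)$ the iteration of $\Phi$ converges in a bounded number $c$ of steps, because after $k$ steps only constants of $K_0$ can gain entities. The projection $\pi(u,i)=u$ embeds each star of $O(z)$ into a star of $D$. By induction on the iteration, $\pi$ maps the limit labeling of $O(z)$ into $F_{t+c}$. It therefore embeds each limit block into a block of $(D,F_{t+c})$.

If one of the limit blocks is inconsistent, so is the block containing its image, and $F_{t+c}$ accepts $q$. Otherwise Lemma~\ref{lem:local} gives a consistent patch of $O(z)$ that entails $q$. Its image lies in a patch of $(D,F_{t+c})$ and entails $q$ by Lemma~\ref{lem:hom}.
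\end{proof}

A network $N$ without inputs gives a database $\db(N)$. Each maximal set of wires linked by union gates becomes one new constant, to which we assign the type of these wires. Each constant gate contributes entity facts, and each star gate contributes a copy of its star.

\begin{lemma}\label{lem:glue}
Let $N$ be a network without inputs in which every cycle passes through more than $k$ star gates. Let an output of $N$ of sort $(y^{T_0}(o),\tau(o))$ carry $x$, and identify its constant with $(o,T_0)$. Then, for all $z\subseteq y^{T_0}$,
\[
O(z)\cup\db(N)\models q\quad\text{iff}\quad O(z,o,x)\models q.
\]
\end{lemma}
\begin{proof}
Every constant owns at most one copy of a star. Distinct constants of a star remain distinct, since $N$ has no short cycle. Thus the union is prepared. Its limit labeling agrees with the values computed by $N$ on the new constants, and with the limit labeling of $O(z,o,x)$ on $O$. By Lemma~\ref{lem:local}, it suffices to show that a patch $P$ containing the block of a new constant does not entail $q$.

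Such a patch has at most $k-1$ blocks from $O$, so it contains no constant of layer $T$. Outside layer $T$, every block is isomorphic to a subset of a block of $(D,y^{T-1})$, and is therefore consistent. The limit blocks of the database $P$ are subsets of such blocks, so $P$ is consistent by Lemma~\ref{lem:local}. If $q$ has constants, then $P$ does not contain them, and we are done by Lemma~\ref{lem:hom}.

If $q$ has no constants, we construct a homomorphism $P\to\Delta$. Its image lies in a patch of $(D,y^{T-1})$, so $P\not\models q$ by Lemma~\ref{lem:hom}. The blocks of $P$ at new constants form a connected set $P_N$. The incidence graph between these blocks and their constants is a tree, because there are at most $k$ of them. We claim that, for every connected union $Q$ of these blocks and every constant $c$ of $Q$, the pair $(Q,c)$ belongs to the type of $c$. We use induction on the number of blocks.
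\begin{itemize}
\item If $c$ lies in several blocks, then $Q$ splits into smaller connected unions that meet only in $c$. Choose any constant of $\Delta$ with the type of $c$. By induction, each part maps into $\Delta$ with $c$ sent to that constant.
\item If $c$ lies in just one block, map that block to its original in $\Delta$. (If its star is empty, use any constant of the right type.) This map preserves types. The rest of $Q$ consists of disjoint smaller unions, each meeting the block in one constant. By induction the map extends to each of them.
\end{itemize}
This proves the claim. If $P$ also has blocks from $O$, map them by $\pi$, and use the claim to map $P_N$ with $(o,T_0)$ sent to $o$.
\end{proof}

\subsection{Hard congruences}

A \emph{congruence} consists of an equivalence relation on the elements of each sort, such that unary terms send equivalent elements to equivalent elements. Union with a constant is a unary term, so classes are closed under union and are convex. The quotient of each sort is a join-semilattice whose strictly ascending chains have at most $h$ links. Networks act monotonically on quotients.

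Let $\alpha_0$ relate $x$ and $x'$ if the observer cannot distinguish them. That is,
\[
O(z,o,g(x))\models q\iff O(z,o,g(x'))\models q
\]
for all $o$, all $z\subseteq y^{T_0}$, and all unary terms $g$ into the sort $(y^{T_0}(o),\tau(o))$. This is a congruence. Fix an unrefinable chain of congruences $\alpha_0\subsetneq\alpha_1\subsetneq\dots\subsetneq\alpha_r$, where $\alpha_r$ has one class per sort. Its length $r$ is bounded.

\begin{definition}[Step, kind, hard congruence]
A \emph{step} modulo a congruence $\alpha$ is a pair $a<b$ in the quotient of a sort. A unary term either maps a step to a step or \emph{collapses} it. Write $\sigma\succeq\sigma'$ if some unary term maps $\sigma$ to $\sigma'$. The equivalence classes of this preorder are the \emph{kinds} of steps.

The congruence $\alpha$ is \emph{hard} if there is a step $(a,b)$ such that, reading $a$ as $0$ and $b$ as $1$, one of the following holds:
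\begin{enumerate}
\item[(i)] some tree computes a comparator on two of its outputs;
\item[(ii)] some tree computes $x\mapsto(x,x)$ on two of its outputs, and some term computes conjunction.
\end{enumerate}
\end{definition}

Unary terms convert between any two steps of the same kind. To establish hardness, it therefore suffices that all the input and output steps involved have one kind.

\begin{lemma}\label{lem:hard}
If some congruence $\alpha\supseteq\alpha_0$ is hard, then $\QA(\Sigma,q)$ is $\CC$-hard.
\end{lemma}
\begin{proof}
A union gate computes disjunction. So in both cases a fixed set of trees simulates every comparator circuit modulo $\alpha$.

In both cases, some input of some tree influences two outputs. The paths to these outputs separate at a star gate. Hence some unary term fixes $a$ and $b$ and has a star gate between its input and its output. In case (i), it is obtained by setting the other input to $0$ and taking the disjunction. Append $k+1$ copies of this term to each output that we use. Then every cycle of the simulating network passes through more than $k$ star gates.

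It remains to make the result visible to the observer. Let $A$ be the largest member of the class $a$, and let $B=\{x\in b:x\supseteq A\}$. Append also a union with $A$ to each output that we use. Then $0$ is represented by exactly $A$, and $1$ by some member of $B$.

Let $M$ be the finite monoid of maps, defined by unary terms, that fix $A$ and send $B$ into $B$. For $x,x'\in B$, write $x\to x'$ if $g(x)\supseteq x'$ for some $g\in M$. This is a preorder on a finite set, so there is an $x_0\in B$ such that $x_0\to x$ implies $x\to x_0$. Represent the inputs $0$ and $1$ of the comparator circuit by $A$ and $x_0$.

Every true output $x$ of one of our trees satisfies $x'\to x$ for some true input $x'$ of that tree. For a conjunction, fix the other input to its actual value. For a disjunction, fix it to $A$ and use monotonicity. For copying there is no other input. By induction, every true output satisfies $x_0\to x$, and hence $x\to x_0$.

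Now take one copy of the simulating network for each $g\in M$, apply $g$ to its designated output, and form the union of the results. This union is $A$ if the circuit evaluates to $0$, and contains $x_0$ otherwise. Since $A\subseteq x_0$ are not related by $\alpha_0$, there are $g,o,z$ with $O(z,o,g(A))\not\models q$ and $O(z,o,g(x_0))\models q$. Apply this $g$ to the union and attach the network to $O(z)$. By Lemma~\ref{lem:glue}, the resulting database entails $q$ iff the circuit evaluates to $1$. As $D$ is fixed, the construction needs only logarithmic space.
\end{proof}

\subsection{Bounding the number of rounds}

For a labeling $F$ and a wire $w$ of $\C$, put $F[w]=\val(w)\cap F(\site(w))$. We say that $F$ \emph{settles} a congruence if $F[w]$ is congruent to $\val(w)$ for every wire $w$. Every labeling settles $\alpha_r$, and we shall descend the chain one link at a time.

Let $\alpha\subsetneq\beta$ be consecutive in the chain. Assume that $\alpha$ is not hard and that $F\supseteq y^0$ settles $\beta$. In Lemmas~\ref{lem:chain}--\ref{lem:tokens} we compute modulo $\alpha$ and consider only steps whose ends are related by $\beta$. Such steps exist, and a step that is the image of one of them is again one of them. Fix a $\succeq$-minimal kind among them, and call its members \emph{basic}. A unary term maps a basic step to a basic step or collapses it.

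\begin{lemma}\label{lem:chain}
If $a$ and $b$ are related by $\beta$, then an ascending chain of at most $h$ basic steps leads from $a$ to some $b'\geq b$.
\end{lemma}
\begin{proof}
Relate two elements if their classes are linked by basic steps, traversed in either direction. This is a congruence that strictly contains $\alpha$ and is contained in $\beta$, so it equals $\beta$. Let $a=c_0,c_1,\dots,c_m=b$ be such a linking sequence, and put $a_i=c_0\vee\dots\vee c_i$. If $c_{i+1}<c_i$, then $a_{i+1}=a_i$. Otherwise $(a_i,a_{i+1})$ is the image of $(c_i,c_{i+1})$ under union with $a_i$, so it is basic or collapsed. Delete repetitions.
\end{proof}

We say that basic steps \emph{can be copied} if some tree with one input maps a basic step to steps on two different outputs. The two possibilities need different arguments.

\begin{lemma}\label{lem:copy}
If basic steps can be copied, then $\round(F)$ settles $\alpha$.
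\end{lemma}
\begin{proof}
For every binary term $g$ and all basic steps $(a,a')$ and $(b,b')$ on its inputs, we have
\begin{equation}\label{eq:add}
g(a',b')=g(a',b)\vee g(a,b'). \tag{$*$}
\end{equation}
Otherwise $g$, followed by union with the right-hand side as a constant, would compute a conjunction on basic steps, and $\alpha$ would be hard. For ascending chains $(a_i)$ and $(b_j)$ of basic steps, induction on $i+j$ gives $g(a_i,b_j)=g(a_i,b_0)\vee g(a_0,b_j)$. Since $\val(w)$ is the largest element of its sort, Lemma~\ref{lem:chain} gives such a chain from $F[w]$ to $\val(w)$. Hence \eqref{eq:add} also holds for pairs of the form $(F[w],\val(w))$.

Define a family $Y(w)$ of subsets of $\val(w)$ by recursion along $\C$. It contains $F[w]$. It also contains every set obtained on $w$ when one input $w'$ of the gate producing $w$ carries a member of $Y(w')$, and the other input $w''$, if there is one, carries $F[w'']$. Each member is computed along a single path, which gives a derivation of width $1$ over $F$. So each member is contained in $\round(F)[w]$.

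We claim that $g(\val(w))=\bigvee_{x\in Y(w)}g(x)$ for every unary term $g$. At a constant gate, $\val(w)=F[w]$. At a star gate, apply the induction hypothesis to $g$ composed with the gate. At a union gate, \eqref{eq:add} gives
\[
g(\val(w')\cup\val(w''))=g(\val(w')\cup F[w''])\vee g(F[w']\cup\val(w'')),
\]
and the induction hypothesis applies to both terms on the right. This gives $\leq$, and $\geq$ holds by monotonicity. Taking $g$ to be the identity proves the lemma.
\end{proof}

If basic steps cannot be copied, conjunctions may occur, and one input may still matter to several outputs. The Boolean gate $(x,y,z)\mapsto(x\vee y\vee z,\ x\wedge y\wedge z)$ illustrates this. Fixing some of its inputs never gives a comparator, and it turns three signals into two. The next proof shows that, in general, further rounds can be charged to such losses.

\begin{lemma}\label{lem:tokens}
If basic steps cannot be copied, then $O(\log(n+2))$ rounds starting from $F$ give a labeling that settles $\alpha$.
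\end{lemma}
\begin{proof}
We first show:
\begin{quote}
$(\dagger)$ If a star gate maps a step $\sigma$ to a step of the same kind on one output, then it collapses $\sigma$ on all other outputs.
\end{quote}
Suppose not. Convert the first output back to $\sigma$ and chain $h+1$ copies of the gate. In the resulting tree, $\sigma=(a,b)$ changes $h+1$ outputs. All of them change along a chain of at most $h$ basic steps from $a$ to some $b'\geq b$. So one basic step changes two outputs, a contradiction.

\smallskip\noindent\emph{Packets.}
Let $F^0=F$ and $F^{t+1}=\round(F^t)$. For a down-set $I$ of a poset, call $z\notin I$ \emph{addable} if $I+z=I\cup\{z\}$ is a down-set. A \emph{packet of level} $t\geq1$ on a wire $w$ consists of a finite poset $P$ of \emph{tokens}, each with a kind, and a map $H$ from the down-sets of $P$ to elements between $F[w]$ and $\val(w)$. It must satisfy three conditions.
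\begin{enumerate}
\item[(P1)] If $z$ is addable to $I$, then $(H(I),H(I+z))$ is a step of the kind of $z$.
\item[(P2)] If distinct $z,z'$ are addable to $I$, then there are a binary term $g$ and steps $(a,a')$, $(b,b')$ of the kinds of $z,z'$ such that $g(a,b)$, $g(a',b)$, $g(a,b')$, $g(a',b')$ are the values of $H$ at $I$, $I+z$, $I+z'$, $I+z+z'$, respectively.
\item[(P3)] If $I$ has $j\geq1$ maximal elements, then some derivation of width $j$ over $F^{t-1}$ ends in a labeling $\Gamma$ with $(F^{t-1}\cup\Gamma)[w]\geq H(I)$.
\end{enumerate}
By (P1), a packet has at most $h$ tokens.

We give every wire $w$ packets $(P_t,H_t)$ of levels $t=1,2,\dots$, almost all empty. They will satisfy $H_1(\emptyset)=F[w]$ and $H_{t+1}(\emptyset)=H_t(P_t)$, and $H_t(P_t)=\val(w)$ for large $t$. By (P3) and induction on $t$, such a sequence satisfies
\begin{equation}\label{eq:level}
F^t[w]\geq H_{t+1}(\emptyset)\qquad(t\geq0). \tag{$**$}
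\end{equation}
So it will suffice to bound the levels of nonempty packets.

\smallskip\noindent\emph{Passing through a gate.}
Process the gates in topological order. The output of a constant gate gets empty packets. For any other gate, let $Q_t$ be the disjoint union of the level-$t$ posets on its inputs. A down-set $I$ of $Q_t$ determines a value on each input. Let $G^p_t(I)$ be the resulting value on output $p$, joined with $F[p]$. Put $b^p_t=G^p_{t+1}(\emptyset)$ for $t\ge0$. For $t\geq1$ this equals $G^p_t(Q_t)$.

A \emph{move} adds a token $z$ to a down-set of $Q_t$. On each output it causes either no change or a step whose kind is $\preceq$ that of $z$. The move is \emph{clean} if some output undergoes a step of the same kind as $z$. In that case no other output changes, by $(\dagger)$, and we call that output the \emph{destination} of the move. A level is clean if all its moves are.

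We claim that, at a clean level, the destination depends only on the token. Every down-set to which $z$ is addable is reached from the least one by adding other tokens one at a time. So if the claim fails, there are $I$ and $z,z'$, both addable to $I$, such that $z$ has destination $p$ at $I$ and destination $p'\neq p$ at $I+z'$. Both outputs change between $I$ and $I+z+z'$, and each move changes exactly one output. Therefore $z'$ has destination $p$ at $I$ and destination $p'$ at $I+z$.

It follows that $p$ has the same value at $I+z$, $I+z'$ and $I+z+z'$, while $p'$ has the same value at $I$, $I+z$ and $I+z'$. Thus $p$ computes a disjunction and $p'$ a conjunction. Their steps have both the kind of $z$ and the kind of $z'$. The gate has two outputs, so it is a star gate, and $z,z'$ lie in one packet. Composing the gate with the term from (P2) gives a comparator. This contradicts the assumption that $\alpha$ is not hard, and proves the claim.

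\smallskip\noindent\emph{The output packets.}
If level $t$ is clean, let $K^p_t$ be the subposet of tokens with destination $p$. To a down-set $J$ of $K^p_t$ assign the value $G^p_t({\downarrow}J)$, where ${\downarrow}J$ is the down-set that $J$ generates in $Q_t$. By the claim, $G^p_t(I)$ depends only on $I\cap K^p_t$. So these values run from $b^p_{t-1}$ to $b^p_t$. Let $L^p_{t+1}$ be empty.

If level $t$ is not clean, let $K^p_t$ be empty. Add the tokens of $Q_t$ one at a time, in an order that includes an unclean move. The steps that this causes on $p$ form a chain from $b^p_{t-1}$ to $b^p_t$. Let $L^p_{t+1}$ be a chain of new tokens, one for each of these steps and of its kind.

Finally, let $L^p_1$ have one token for the step from $F[p]$ to $b^p_0$, or none if these are equal. The level-$t$ packet on $p$ is $L^p_t$ placed entirely below $K^p_t$, with the values just described. If both are empty, its value is $b^p_{t-1}$. Consecutive packets fit together, and their values eventually equal $\val(p)$.

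We check the three conditions. Tokens of $L^p_t$ satisfy (P1) by definition and never occur in (P2). Suppose that $z,z'$, possibly equal, are addable to a down-set $J$ of $K^p_t$. Then they are addable in $Q_t$ to $I={\downarrow}(J\cup\{z,z'\})\setminus\{z,z'\}$, and $I\cap K^p_t=J$. So (P1) holds because the level is clean. For (P2), if $z$ and $z'$ come from the same input, compose that packet's term with the gate. If they come from different inputs, use the union gate itself. In both cases, finish with a union with $F[p]$.

For (P3), consider first a down-set that meets $K^p_t$ in a nonempty set $J$. Its maximal elements are those of $J$, which are also those of ${\downarrow}J$. Unite the derivations that (P3) provides on the inputs for ${\downarrow}J$. An input that contributes no token needs no derivation, by \eqref{eq:level}. At a star gate with input $w$, append one more labeling, which assigns to $\site(p)$ the gate's output on $(F^{t-1}\cup\Gamma)[w]$. This derivation has the required width and value. Second, a nonempty down-set inside $L^p_t$ has value at most $b^p_{t-1}$. By \eqref{eq:level} for the inputs, at most one application of $\Phi$ to $F^{t-1}$ supplies this value, so width $1$ suffices.

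\smallskip\noindent\emph{Counting.}
Let $m\geq1$ bound the number of outputs of a gate. Give a kind the weight $(m+1)^\ell$, where $\ell$ is the number of kinds in a longest chain strictly below it. All weights are at most some bounded $\Omega$. Put $\lambda=1+1/(2h\Omega)$. A token of weight $\omega$ at level $t$ has \emph{potential} $\omega\lambda^t$.

A clean level passes its potential unchanged to the outputs. Consider an unclean level $t$ of total weight $W$, so $W\leq2h\Omega$. Each clean move produces one token of the same weight. An unclean move produces at most $m$ tokens of strictly lower kinds, and so loses at least one unit of weight. The new tokens have level $t+1$, so their potential is at most $(W-1)\lambda^{t+1}\leq W\lambda^t$. The tokens in the chains $L^p_1$ add at most $m\Omega\lambda$ per gate.

Each wire enters at most one gate. Hence, at every moment, the total potential on the wires produced but not yet consumed is at most $m\Omega\lambda|\C|$. The level $t$ of any token therefore satisfies $\lambda^t\leq m\Omega\lambda|\C|$, so $t=O(\log(n+2))$. The lemma follows from \eqref{eq:level}.
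\end{proof}

We can now combine the lemmas.

\begin{theorem}\label{thm:rounds}
Let $\Sigma$ be a many-to-one EER schema and $q$ a connected CQ. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] $\QA(\Sigma,q)$ is $\CC$-hard, even for a fixed tuple $\bar a$.
\item[(ii)] There is a constant $c$ such that, for every prepared database $D$ with $n$ facts, every tuple $\bar a$ and every $t\geq c\log(n+2)$, we have $D\models q(\bar a)$ iff $F_t$ accepts $q(\bar a)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (i) fails. Acceptance by $F_t$ implies entailment, since $F_t\subseteq y^\infty$. Conversely, let $D\models q(\bar a)$, and apply the constructions above to the connected Boolean query $q(\bar a)$. By Lemma~\ref{lem:hard}, no $\alpha_i$ is hard. The labeling $F_0$ settles $\alpha_r$. Applying Lemma~\ref{lem:copy} or Lemma~\ref{lem:tokens} to each of the $r$ links, we find $t=O(\log(n+2))$ such that $F_t$ settles $\alpha_0$.

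Put $z=y^{T_0}\cap F_t$. For every constant $o$, the sets $z(o)$ and $y^{T_0}(o)$ are related by $\alpha_0$. Start from $O(y^{T_0})\models q(\bar a)$ and replace $y^{T_0}(o)$ by $z(o)$, one constant at a time. By the definition of $\alpha_0$, each replacement preserves entailment. So $O(z)\models q(\bar a)$, and Lemma~\ref{lem:observer} completes the proof.
\end{proof}

\subsection{Considerations on complexity}

\begin{theorem}\label{thm:dichotomy}
For every many-to-one EER schema $\Sigma$ and every CQ $q$, the problem $\QA(\Sigma,q)$ is in $\AC^2$ or is $\CC$-hard.
\end{theorem}
\begin{proof}
First let $q$ be connected. In case (ii) of Theorem~\ref{thm:rounds}, we prepare the database, compute $O(\log n)$ rounds, and test acceptance. Each round is in $\NL\subseteq\AC^1$, so the whole computation is in $\AC^2$.

A general query is entailed iff all its connected components are. If some component has no certain answer on any consistent database, then the problems for $q$ and for that component both amount to testing inconsistency, and we are done. Otherwise delete, one at a time, components without constants or answer variables whose removal changes no certain answer. Let $q_1,\dots,q_m$ remain. If all of them satisfy (ii), then $\QA(\Sigma,q)$ is in $\AC^2$.

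Suppose instead that $q_1$ satisfies (i) with the tuple $\bar a_1$. By renaming, we may assume that $q_1(\bar a_1)$ shares no constant with the other components. There is a consistent database $W$, without constants of $q_1(\bar a_1)$, that entails the other components for some tuple but does not entail $q_1(\bar a_1)$. If $q_1(\bar a_1)$ has no constants, this holds because $q_1$ was not deleted. Otherwise take a disjoint union of consistent databases, one entailing each other component, that avoid these constants.

By Lemma~\ref{lem:local}, a disjoint union of databases entails a connected Boolean query iff one of them does. So renaming the outputs of the reduction for $q_1$ apart from $W$, and adding $W$, gives a reduction for $q$.
\end{proof}

\begin{theorem}\label{thm:cc}
For the schema $\Sigma_c$ of Example~\ref{ex:cc} and the query $q(x)\leftarrow\rel Z(x)$, the problem $\QA(\Sigma_c,q)$ is $\CC$-complete.
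\end{theorem}
\begin{proof}
Close the input $D$ under the IDs of forms (1), (2) and (4), which takes logarithmic space. If a key is violated, the answer is yes. Otherwise each constant has at most one successor under each of $\rel{or}$, $\rel{mid}$ and $\rel{and}$. Call a constant \emph{split} if it has different $\rel{mid}$- and $\rel{and}$-successors.

We claim that $D\models\rel Z(c)$ iff the rules $\rho_1$--$\rho_3$, together with is-a among entities, derive $\rel Z(c)$ or derive $\rel Y(v)$ for a split $v$. The ``if'' direction follows from Example~\ref{ex:cc}. Conversely, suppose that no split constant gets $\rel Y$, and extend the derived facts as follows.
\begin{itemize}
\item Give each member of $\rel Z$ an $\rel{r_Z}$-fact to its $\rel{or}$-successor.
\item Give each member of $\rel Y$ an $\rel{r_Y}$-fact to its $\rel{mid}$- or $\rel{and}$-successor.
\item Then give each member of $\rel X$ an $\rel{r_X}$-fact to its $\rel{mid}$-successor.
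\end{itemize}
At each step, invent the successor if none exists, and add the facts required by (1), (2) and (4). Treat invented values in the same way. The result is a model with no further $\rel X$-, $\rel Y$- or $\rel Z$-facts on the constants of $D$. This proves the claim.

\emph{Hardness.} Represent a comparator by a constant $v$ with an $\rel{or}$-fact and an $\rel{and}$-fact. Its inputs are $\rel X(v)$ and $\rel Y(v)$. It sends their disjunction as $\rel X$ and their conjunction as $\rel Y$. Where a signal must change its name, insert an intermediate constant. One with only an $\rel{or}$-fact converts $\rel Y$ to $\rel X$. One with an $\rel{and}$-fact and an asserted $\rel Y$ converts $\rel X$ to $\rel Y$. Assert the true inputs, and send the designated output to a new constant $c$. No constant is split, so $\rel Z(c)$ is entailed iff the circuit evaluates to $1$.

\emph{Membership.} Apply $\rho_1$ once to the $\rel Z$-facts of the closed database. From then on, $\rel Z(v)$ in $\rho_1$ can be read as $\rel X(v)\vee\rel Y(v)$. Suppose that $v$ has a $\rel{mid}$-successor. Then $\rel Z(v)$ was in the closed database, so $\rho_1$ has already been applied at $v$. We can also drop $\rho_3$ at $v$: either $\rho_2$ subsumes it, or $v$ is split and its premise already makes the answer yes. Such a constant therefore just forwards $\rel X(v)$ along one wire. Every other constant acts as one comparator, possibly with unused outputs.

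Hence one iteration of the rules is computed by a comparator circuit that reads each of the bits $\rel X(v),\rel Y(v)$ at most once. Each new bit is the disjunction of its initial value and the wires sent to it. With $\nu$ constants, $2\nu$ copies of this circuit in series reach the fixpoint. The answer is a disjunction of distinct final bits and of the initial value of $\rel Z(c)$. This circuit can be constructed in logarithmic space.
\end{proof}

One typing constraint separates this problem from $\PT$-completeness. If the first component of $\rel{mid}$ has type $\rel N$ instead of $\rel Z$, then $\rho_1$ and $\rho_2$ together copy a signal, and the construction above simulates all monotone circuits.

\section{Discussion}\label{sec:disc}

\paragraph{Summary of results.}
Over a many-to-one EER schema, every conjunctive query has data complexity in $\AC^2$ or is $\CC$-hard, and $\CC$-completeness occurs. If $\CC\not\subseteq\NC$, the two cases are disjoint. Under that assumption, $O(\log n)$ rounds of one reachability procedure answer every connected query over such a schema that is in $\NC$ at all.

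\paragraph{Related work.}
The schemata and their semantics are those of Cal\`\i{} and Martinenghi~\cite{CM}, whose complexity bound assumes that the connected components of the data have bounded size. Our proofs do not use their lemmas. In particular, consistency cannot be decided from is-a among relationships alone, as the proof of their Lemma~1 proposes. Under $\Sigma_c$, the database $\{\rel Y(v),\rel{mid}(v,u),\rel{and}(v,u')\}$ passes that test but is inconsistent.

Cal\`\i, Gottlob and Pieris~\cite{CGP} characterized the schemata in which keys are separable. Artale et al.~\cite{ACKZ} showed that functionality and role inclusions can encode Horn rules, and Example~\ref{ex:cc} uses an encoding of that style. Its additional feature is that no database can copy a signal.

Lutz and Wolter~\cite{LW} initiated the classification of individual ontologies by data complexity. The closest result to ours is the trichotomy for $\mathcal{EL}$ by Lutz and Sabellek~\cite{LS}. From that work come the plan of extracting gadgets from complex minimal instances, the gluing of databases along equal types, and the use of a bounded core around the query match. In $\mathcal{EL}$ a derived fact can be used any number of times, so recursive conjunction already gives $\PT$-hardness, and the case treated in Lemma~\ref{lem:tokens} does not arise. We know of no earlier $\CC$-complete query over a conceptual schema or a description logic ontology.

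Mayr and Subramanian~\cite{MS} studied Boolean circuits with limited fan-out, the class $\CC$, and the reduction of cyclic networks to circuits. Cook, Filmus and L\^e~\cite{CFL} gave oracle evidence that $\CC$ and $\NC$ are incomparable. Komarath, Sarma and Sunil~\cite{KSS} studied comparators over finite lattices and posets. Our gates are monotone maps determined by the schema, so the Boolean signals have to be found first. For this we borrow from tame congruence theory~\cite{HM} the idea of examining one link of a congruence chain at a time through unary polynomials. Evaluating Datalog by logarithmically many transitive closures goes back to Ullman and Van Gelder~\cite{UVG}, and the counting in Lemma~\ref{lem:tokens} is in the spirit of parallel tree contraction~\cite{MR}.

\paragraph{Future work.}
We have not proved a dichotomy for schemata with one-to-one relationships. There, information can cross a fact in both directions, and a second key can forbid the unions on which our arguments rely. Within the many-to-one class, we leave open how to decide which case holds for a given schema and query, and whether $\AC^2$ can be replaced by a smaller class.

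\end{document}
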